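# Short Proofs of Two-Stage Cap Optimality and Grid Approximation for Sequential Fair Allocation with Private Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salamat, Sinclair, and Iravani (2026) study a planner who divides a budget among $n$ agents arriving in sequence, using deterministic incentive-compatible (IC) rules. They prove that with two agents a cap mechanism is optimal whenever the first agent's overage penalty is at most an explicit threshold determined by the demand density. We give a short proof of this theorem under the same hypotheses. It compares an arbitrary IC rule directly with the cap at its largest allocation, using a chord of the continuation value and one elementary derivative. We also give a short proof of their grid approximation theorem, with a stronger conclusion. If all demand densities are at most $\bar f$, a grid of spacing $\epsilon\le1$ that contains the initial budget loses at most $n\delta(2+\ln(1/\delta))$, where $\delta=\min\{1,\bar f\epsilon\}$. The original bound is of order $\sqrt\epsilon$, with a constant exponential in $n$.

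**Key words:** sequential fair allocation; incentive compatibility; optimal delegation; discretization

## 1. Introduction

A relief organization that hands out supplies one site at a time often knows each site's need only from that site's own report. Without payments, its only way to discourage exaggeration is to limit the quantities on offer. The simplest limit is a cap: requests are met in full up to a fixed level. A planner could also remove intermediate quantities, so that an agent must choose between too little and too much.

Salamat, Sinclair, and Iravani (2026), henceforth SSI, analyze this problem under a fill-rate fairness objective. After describing all deterministic IC rules (their Theorem 1), they show that a cap is optimal in two-stage problems with a small enough overage penalty (their Theorem 2). They also bound the loss from restricting allocations to a grid (their Theorem 3). The description of IC rules is elementary, while each of the other two proofs takes several pages. This note addresses the following question:

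> *Can both theorems be obtained by comparing a given IC rule with one explicit competitor?*

### 1.1. Main Contributions

They can. We treat the cap theorem as the main result, and we reprove all three theorems, keeping the numbering of SSI. No proof below relies on a result from that paper.

- **Cap optimality for two stages (Theorem 2).** SSI first normalize the set of attainable allocations and approximate it by sets with finitely many gaps. They then differentiate the objective almost everywhere, using absolute continuity of the value function, close the gaps one at a time, and pass to a limit along a subsequence. We instead bound the continuation value by its chord on each gap. What remains is to show that a gap does not reduce expected spending, a statement about the demand distribution alone. The same inequality covers all gaps at once, however many there are.

- **Grid approximation for bounded densities (Theorem 3).** SSI prove Hölder continuity of the value functions and estimate the rounding error gap by gap. We round both allocations and budgets down, and show that each agent's new choice lies between the rounded old choices of two nearby demands. Monotonicity of the value functions then suffices. The resulting bound is linear in $n$ and does not involve the budget or the overage penalties.

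Our proof of the characterization (Theorem 1) is the usual argument. It is included for completeness, and we claim no novelty for it.

### 1.2. Related Work

**Sequential fair allocation.** The model and the original statements are due to SSI, who build on the truthful-demand model of Lien et al. (2014). In Lemma 1 we borrow their idea of moving the upper endpoint of a gap, and the resulting derivative also appears inside their Step 3. We apply the idea to expected spending, after the chord has removed the value function from the problem. SSI derive their theorem from an auxiliary lemma that also allows certain nonconcave continuation values. The theorem does not need that generality, and we do not reprove the lemma.

**Optimal delegation.** Each stage is a delegation problem in the sense of Holmström (1984). Descriptions of IC rules like Theorem 1, and conditions under which an optimal menu has no gaps, appear in Melumad and Shibano (1991) and Alonso and Matouschek (2008). Tanner (2018) explains the optimality of intervals through mean-preserving spreads. The closest precedent for our argument is Kartik et al. (2021, footnote 14 of the arXiv version). For symmetric agent preferences and a monotone density, they show by second-order stochastic dominance that a gap hurts a principal with concave utility. Up to reflection, their calculation is the case of Lemma 1 with $\alpha=1$ and a nondecreasing density. Our proof carries this reasoning to asymmetric preferences, the fill-rate objective, and the density condition of SSI, which does not require monotonicity.

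**Rounding menus.** Rounding a menu while controlling the agent's response is a standard technique in mechanism design with payments; see Babaioff et al. (2016). There, price discounts prevent harmful switches between menu entries. We have no prices, so we allow switches and bound their total effect.

## 2. Preliminaries

**Model.** A planner with budget $B_1>0$ serves agents $1,\dots,n$ in order. Their demands $d_i\in[0,1]$ are private and independent. The distribution $F_i$ of $d_i$ has a continuous density $f_i$ that is positive on $(0,1)$. At a stage with remaining budget $B$, the planner commits to a deterministic rule $x:[0,1]\to[0,B\wedge1]$ that maps the agent's report to an allocation. Here $\wedge$ denotes the minimum.

**Utility and incentives.** An agent with demand $d$ and known overage penalty $\alpha>0$ values an allocation $a$ at
$$u(a,d)=\min\{a,d\}-\alpha\max\{a-d,0\}.$$
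A rule is *incentive compatible* if $u(x(d),d)\ge u(x(\hat d),d)$ for all $d,\hat d\in[0,1]$. We write $\mathsf{IC}(B;\alpha)$ for the set of such rules at budget $B$, and $\alpha_i$ for the penalty of agent $i$.

**Objective.** The fill rate is $\beta(a,d)=\min\{a/d,1\}$, with $\beta(a,0)=1$. Starting from $V_{n+1}\equiv1$, the optimal values are
$$V_i(B)=\sup_{x\in\mathsf{IC}(B;\alpha_i)}\mathbb E\big[\beta(x(d_i),d_i)\wedge V_{i+1}(B-x(d_i))\big].\tag{1}$$
They lie in $[0,1]$. Raising $B$ keeps every rule feasible and IC, so backward induction shows that each $V_i$ is nondecreasing.

## 3. Characterizing Incentive-Compatible Mechanisms

Fix $\alpha>0$ and define the cutoff
$$\tau(a,a')=\frac{a+\alpha a'}{1+\alpha}.$$
A *gap* of a nonempty compact set $\mathcal X\subset\mathbb R$ is a connected component of $[\min\mathcal X,\max\mathcal X]\setminus\mathcal X$. The gaps are open intervals, and there are at most countably many.

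**Theorem 1 (SSI).** *Let $B\ge0$ and $\alpha>0$. A rule $x:[0,1]\to[0,B\wedge1]$ is IC if and only if there is a nonempty closed set $\mathcal X\subseteq[0,B\wedge1]$, with minimum $m$ and maximum $C$, such that:*

1. *$x(d)=d$ for $d\in\mathcal X$;*
2. *$x(d)=m$ for $d<m$, and $x(d)=C$ for $d>C$;*
3. *on each gap $(v,w)$, the rule equals $v$ below $\tau(v,w)$, equals $w$ above it, and takes either value at the cutoff.*

*Proof.* Call a maximizer of $u(\cdot,d)$ over $\mathcal X$ a *favorite* of $d$ in $\mathcal X$. By continuity, an IC rule selects favorites in the closure of its range. Conversely, a rule that selects favorites in some set is IC, since every report yields a point of that set. So it suffices to identify the favorites.

For $a<a'$ and any $d\ge0$, the difference $u(a',d)-u(a,d)$ equals $-\alpha(a'-a)$ if $d\le a$, equals $(1+\alpha)(d-\tau(a,a'))$ if $a\le d\le a'$, and equals $a'-a$ if $d\ge a'$. Hence
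$$u(a',d)-u(a,d)\ \text{ has the same sign as }\ d-\tau(a,a').\tag{2}$$
The function $u(\cdot,d)$ increases strictly up to $d$ and decreases strictly afterward. A favorite is therefore the nearest point of $\mathcal X$ on the left or on the right of $d$. This gives items 1 and 2, and (2) gives item 3. ∎

Favorites are nondecreasing in the demand. Indeed, if $d<d'$ had favorites $a'$ and $a$ respectively, with $a<a'$, then (2) would give $d'\le\tau(a,a')\le d$.

## 4. Optimality of Cap Mechanisms

The *cap* at $C\in[0,B\wedge1]$ is the rule $x_C(d)=\min\{d,C\}$. It is IC by Theorem 1 with $\mathcal X=[0,C]$.

**Theorem 2 (SSI).** *Let $n=2$ and $B_1>0$, and set*
$$\bar\alpha_1(B_1)=\inf\left\{\frac{F_1(c)-F_1(t)}{(c-t)f_1(t)}\ :\ 0\le t<c\le B_1\wedge1,\ f_1(t)>0\right\}.$$
*If $0<\alpha_1\le\bar\alpha_1(B_1)$, then some cap is optimal among all deterministic IC first-stage rules. If $f_1$ is continuous and nondecreasing on $[0,B_1\wedge1]$, then $\bar\alpha_1(B_1)=1$.*

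In this section we abbreviate $F_1,f_1,\alpha_1$ to $F,f,\alpha$. The hypothesis on $\alpha$ enters through one lemma, which says that a gap does not save any resource in expectation.

**Lemma 1.** *Suppose $0<\alpha\le\bar\alpha_1(B_1)$. If $(v,w)\subseteq[0,B_1\wedge1]$ and $x$ is given on $(v,w)$ by item 3 of Theorem 1, then $\int_v^w(x(d)-d)\,dF(d)\ge0$.*

*Proof.* Integration by parts shows that the integral equals $S(w)$, where
$$S(z)=\int_v^zF(s)\,ds-(z-v)F(\tau(v,z)).$$
For $z\in(v,w)$ put $t=\tau(v,z)$. Since $dt/dz=\alpha/(1+\alpha)$ and $z-v=(1+\alpha)(z-t)$,
$$S'(z)=F(z)-F(t)-\alpha(z-t)f(t).$$
This is nonnegative by the definition of $\bar\alpha_1(B_1)$. As $S$ is continuous on $[v,w]$, we get $S(w)\ge S(v)=0$. ∎

*Proof of Theorem 2.* At the last stage, no rule allocates more than the remaining budget $B$, and the cap at $B\wedge1$ achieves the fill rate $\min\{B/d_2,1\}$. The continuation value after allocating $a$ to the first agent is therefore
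$$W(a):=V_2(B_1-a)=\mathbb E\big[\min\{(B_1-a)/d_2,\,1\}\big].$$
This function is continuous, nonincreasing, and concave. The value of a first-stage rule is $J(x)=\mathbb E[\beta(x(d_1),d_1)\wedge W(x(d_1))]$.

Let $x$ be IC, with $\mathcal X$, $m$, and $C$ as in Theorem 1. The rules $x$ and $x_C$ agree above $C$. At a demand $d\le C$, the cap earns $W(d)$ and $x$ earns at most $W(x(d))$. Thus
$$J(x_C)-J(x)\ \ge\ \int_0^C\big[W(d)-W(x(d))\big]\,dF(d).\tag{3}$$
The integrand is zero on $\mathcal X$. It is nonnegative on $[0,m)$, where $x(d)=m>d$. On a gap $(v,w)$, let $\ell$ be the chord of $W$ between $v$ and $w$, and let $-\lambda\le0$ be its slope. Concavity gives $W(d)\ge\ell(d)$, while $W(x(d))=\ell(x(d))$ because $x(d)\in\{v,w\}$. Hence
$$W(d)-W(x(d))\ \ge\ \lambda\,(x(d)-d)\qquad\text{for }d\in(v,w).$$
By Lemma 1, each gap contributes a nonnegative amount to (3). Summing over the gaps gives $J(x_C)\ge J(x)$. By bounded convergence, $C\mapsto J(x_C)$ is continuous on $[0,B_1\wedge1]$. So a best cap exists, and it is optimal among all IC rules.

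Finally, if $f$ is nondecreasing, every ratio in the definition of $\bar\alpha_1(B_1)$ is at least $1$. At any fixed $t\in(0,B_1\wedge1)$ the ratio tends to $1$ as $c\downarrow t$. Hence $\bar\alpha_1(B_1)=1$. ∎

The proof uses the threshold only to obtain $S(w)\ge0$. A cap is therefore optimal in the two-stage problem whenever
$$F(\tau(v,w))\le\frac1{w-v}\int_v^wF(s)\,ds\qquad\text{for all }0\le v<w\le B_1\wedge1.\tag{4}$$
This condition can be strictly weaker. For $f(d)=2(1-d)$ and $B_1\ge1$, we have $\bar\alpha_1(B_1)=1/2$. With $p=1-w$ and $L=w-v$, condition (4) reads $\big(p+L/(1+\alpha)\big)^2\ge p^2+pL+L^2/3$, which holds for every $\alpha\le\sqrt3-1\approx0.73$.

## 5. Approximating the Optimal Incentive-Compatible Mechanism

We return to general $n$ and arbitrary penalties. Fix $\epsilon\in(0,1]$ with $B_1/\epsilon\in\mathbb N$, and let $G_\epsilon=\{0,\epsilon,\dots,B_1\}$. For $B\in G_\epsilon$, define $V_i^\epsilon(B)$ by recursion (1), starting from $V_{n+1}^\epsilon\equiv1$ and allowing only IC rules with values in $G_\epsilon$. Backward induction shows that $V_i^\epsilon$ is nondecreasing and that $V_i^\epsilon\le V_i$ on $G_\epsilon$.

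**Theorem 3.** *Let $\epsilon\in(0,1]$ with $B_1/\epsilon\in\mathbb N$. Suppose $f_i\le\bar f<\infty$ for every $i$, and put $\delta=\min\{1,\bar f\epsilon\}$. Then*
$$0\le V_1(B_1)-V_1^\epsilon(B_1)\le n\delta\Big(2+\ln\frac1\delta\Big)\le n(\bar f+1)\sqrt\epsilon.$$

The bound in Theorem 3 of SSI is
$$\left[n(\bar f+A)+\frac{r\sqrt A}{q-1}\left(\frac{q^n-1}{q-1}-n\right)\right]\sqrt\epsilon,$$
where $A=K+\bar fB_1(6+3K)$, $K=\max_i\max\{\alpha_i,\alpha_i^{-1}\}$, $q=\sqrt{2+\bar fB_1}$, and $r=1+\bar f(1+B_1)$. Since $A\ge1$ and $q>1$, the first summand in brackets is at least $n(\bar f+1)$ and the second is nonnegative. Our statement thus implies theirs for all parameter values.

Write $\lfloor a\rfloor$ for the largest multiple of $\epsilon$ not exceeding $a$. The next lemma describes how an agent responds when every attainable allocation is rounded down.

**Lemma 2.** *Let $\mathcal X\subseteq[0,1]$ be nonempty and closed. For each $d\ge0$, let $x(d)$ be a favorite of $d$ in $\mathcal X$, and let $y(d)$ be the largest favorite of $d$ in the finite set $\{\lfloor a\rfloor:a\in\mathcal X\}$. Then*
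$$\lfloor x(d)\rfloor\le y(d)\le\lfloor x(d+\epsilon)\rfloor.$$

*Proof.* Write $y(d)=\lfloor p\rfloor$ with $p\in\mathcal X$.

Suppose $\lfloor p\rfloor<\lfloor a\rfloor$, where $a=x(d)$. Then $p<a$, and (2) gives $d\ge\tau(p,a)\ge\tau(\lfloor p\rfloor,\lfloor a\rfloor)$. So $d$ weakly prefers $\lfloor a\rfloor$ to $\lfloor p\rfloor$, contradicting the choice of the largest favorite.

Suppose $\lfloor p\rfloor>\lfloor a\rfloor$, where now $a=x(d+\epsilon)$. Then $a<p$, and (2) gives $d+\epsilon\le\tau(a,p)<\tau(\lfloor a\rfloor,\lfloor p\rfloor)+\epsilon$. So $d$ strictly prefers $\lfloor a\rfloor$ to $\lfloor p\rfloor$, again a contradiction. ∎

*Proof of Theorem 3.* The first inequality was noted above. For the last, $\ln(1/\delta)\le2/\sqrt\delta-2$ gives
$$\delta\big(2+\ln(1/\delta)\big)\le2\sqrt\delta\le2\sqrt{\bar f\epsilon}\le(\bar f+1)\sqrt\epsilon.$$
The middle inequality is trivial if $\delta=1$, so assume $\delta=\bar f\epsilon<1$. Define
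$$e_i=\sup_{B\in[0,B_1]}\big[V_i(B)-V_i^\epsilon(\lfloor B\rfloor)\big]\ge0.$$
Since $e_{n+1}=0$ and $\lfloor B_1\rfloor=B_1$, it suffices to prove $e_i\le e_{i+1}+\delta(2+\ln(1/\delta))$.

Fix $B\in[0,B_1]$ and $x\in\mathsf{IC}(B;\alpha_i)$, with $\mathcal X$ as in Theorem 1. Extend $x$ to $d>1$ by its favorite $x(d)=\max\mathcal X$, and take $y$ from Lemma 2. The rule $y$ is IC and has values in $G_\epsilon\cap[0,\lfloor B\rfloor\wedge1]$. The function $h(d)=V_{i+1}(B-x(d))$ is nonincreasing, with values in $[0,1]$.

The lower bound in Lemma 2 gives $y(d)\ge x(d)-\epsilon$. Thus, for $d>0$,
$$\beta(y(d),d)\ \ge\ \beta(x(d),d)-\min\{1,\epsilon/d\}.$$
The upper bound gives $\lfloor B\rfloor-y(d)\ge\lfloor B\rfloor-\lfloor x(d+\epsilon)\rfloor\ge\lfloor B-x(d+\epsilon)\rfloor$. By monotonicity of $V_{i+1}^\epsilon$ and the definition of $e_{i+1}$,
$$V_{i+1}^\epsilon(\lfloor B\rfloor-y(d))\ \ge\ h(d+\epsilon)-e_{i+1}.$$
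Taking the minimum of these two estimates, the grid payoff of $y$ at $d$ is at least
$$\big(\beta(x(d),d)\wedge h(d)\big)-\min\{1,\epsilon/d\}-\big[h(d)-h(d+\epsilon)\big]-e_{i+1}.$$
The density bound controls both new error terms:
$$\mathbb E\big[\min\{1,\epsilon/d_i\}\big]=\int_0^1\Pr(d_i<\epsilon/s)\,ds\le\int_0^1\min\{1,\delta/s\}\,ds=\delta\Big(1+\ln\frac1\delta\Big),$$
$$\mathbb E\big[h(d_i)-h(d_i+\epsilon)\big]\le\bar f\int_0^1\big[h(s)-h(s+\epsilon)\big]\,ds=\bar f\left(\int_0^\epsilon h-\int_1^{1+\epsilon}h\right)\le\delta.$$
Therefore
$$V_i^\epsilon(\lfloor B\rfloor)\ \ge\ \mathbb E\big[\beta(x(d_i),d_i)\wedge h(d_i)\big]-\delta\big(2+\ln(1/\delta)\big)-e_{i+1}.$$
Taking the supremum over $x$, and then over $B$, gives the required bound on $e_i$. ∎

The proof shows that the error is at most $2n\sqrt{\bar f\epsilon}$. Any admissible spacing $\epsilon\le\gamma^2/(4n^2\bar f)$ therefore guarantees additive error at most $\gamma$. To certify the same accuracy, the original bound needs a spacing that is exponentially small in $n$.

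## 6. Conclusion

Both theorems follow from comparing an IC rule with a single competitor. For two stages and a penalty at most $\bar\alpha_1(B_1)$, the competitor is the cap at the rule's largest allocation. For grid approximation with bounded densities, it is the rule obtained by rounding the attainable set down.

We leave two questions open. The chord argument needs a concave continuation value, so it does not settle cap optimality at earlier stages of longer problems. We also have not determined whether the logarithmic factor in Theorem 3 is necessary.
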